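# The Minimax Error of Federated Learning over Fading Channels When Data and Channels Are Dependent

Claude

*Autonomous unpublished manuscript*

***Abstract*—A client's location affects both its channel and its data. Weighting uploads by their signal-to-noise ratio (SNR) then learns the wrong model, while equal weights have infinite variance under Rayleigh fading. We determine the best achievable error for smooth, strongly convex federated learning with $N$ one-time clients. For every channel law, the minimax error over all interactive protocols and all codes is characterized by a convex program over aggregation weights, and weighted averaging of uncoded gradients attains it up to a constant factor. For Rayleigh fading with an unknown path gain $\beta$ whose decibel value is log-concave, we find the exact asymptotics. The $\mathcal O(1/N)$ rate is impossible, and the normalized error is $\mathbb E[1/\beta]\,(\ln\kappa_N)/N$, where $\mathbb E e^{-\kappa_N\beta}=N^{-1/2}$. This is of order $(\ln\ln N)/N$ in a bounded cell and $\sqrt{\ln N}/N$ under lognormal shadowing. It is attained by the Bessel weights $1-J_0(2\sqrt{\kappa_N\,\mathsf{SNR}})$. With two or more receive antennas, equal weights are asymptotically optimal.**

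## I. INTRODUCTION

How a server should combine model updates received over unequal channels is a basic question in wireless federated learning (FL). Mu, Shen and Eldar [1] studied it with channel state information at the receiver only. They observed that deep fades break FEDAVG [2]. For identically distributed data, they derived weights proportional to $\mathsf{SNR}/(1+\mathsf{SNR})$ and an $\mathcal O(1/t)$ convergence bound. In a real cell, however, indoor and cell-edge users need not hold the same data as users near the base station. Discounting weak uploads then changes the objective being learned. Correcting this is especially hard in cross-device FL [3], where a client may be seen only once, because a single weak reception does not reveal whether the client is distant or in a fade. Neither the best rule nor the best rate for this situation appears to be known.

The bias caused by unequal channels has been studied by Abrar and Michelusi [4], [5], who optimize bias–variance upper bounds using known path losses. Related over-the-air designs appear in [6], [7], and bias-cancelling weights with a gradient-query lower bound in [8]. Converses for arbitrary codes are known for optimization and estimation over Gaussian channels [9], [10], but there the channel is unrelated to the data. Our converse follows [10], [11] in bounding Fisher information through capacity, and its sharp form rests on Goblick's argument for uncoded transmission [12].

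A second line of related work is statistical. The duality between linear estimators and hardest subproblems is developed in [13], [14]. Weights that balance a latent variable through its noisy measurement are used in [15]. The link between the parametric rate and finite-variance unbiased weights is classical [16], as are slow rates under weak overlap [17]. Bessel and Laguerre functions have been used in estimating unseen species [18], [14]. In those problems the observation model is given, whereas here the protocol designs it adaptively.

This paper shows that, to leading order, nothing beyond the choice of weights matters. Theorem 1 characterizes the minimax error over all protocols by an optimization over weights. Theorem 2 solves this optimization for Rayleigh fading with unknown path gain. The table lists the main cases. There, $g$ is the instantaneous SNR, $q=g/(1+g)$, $\beta$ is the mean SNR per antenna, and $A=\mathbb E[1/\beta]$. The error is given in units of the rate $d\sigma^2/(\mu^2N)$ for perfect links.

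| Rayleigh model | Asymptotic minimax error | Optimal weight |
|---|---|---|
| $\beta$ known to the server | $\mathbb E\big[1/\mathbb E[q\mid\beta]\big]$ | $q/\mathbb E[q\mid\beta]$ |
| $\beta$ unknown, $m\ge2$ antennas | $1+A/(m-1)$ | $1$ |
| $\beta$ unknown, one antenna, bounded cell | $A\ln\ln N$ | $1-J_0(2\sqrt{\kappa_Ng})$ |
| $\beta$ unknown, one antenna, $\ln\beta$ normal with variance $s^2$ | $As\sqrt{\ln N}$ | $1-J_0(2\sqrt{\kappa_Ng})$ |
| Data depend on $g$ itself, one antenna | $\frac A2\ln N$ | $\min\{1,g\sqrt N\}$ |

Section II sets up the model. Section III proves the general characterization, Section IV evaluates it for Rayleigh fading, and Section V concludes.

## II. SYSTEM MODEL

### A. Learning Problem

A client is a random triple $(b,c,\xi)$.

- The *context* $b$, such as a location, may influence both the channel and the data.
- The *channel state* $c$ is what the server learns about the link. It determines the receive SNR $g\in(0,\infty)$, and we write $q=g/(1+g)$.
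- The *data* $\xi$, a sample or a whole dataset, defines a loss $f(\mathbf x)=l(\mathbf x;\xi)$ on $\mathbb R^d$.

We assume that $c$ and $\xi$ are independent given $b$. The law of $(b,c)$ is known. The law of $f$ given $b$, called the *population*, is unknown. The goal is to find the minimizer $\mathbf x^*$ of $F=\mathbb Ef$.

**Definition 1** *Fix $L\ge\mu>0$, $\sigma,\zeta>0$ and $R\ge\sigma/\mu$. A population is admissible if every $f$ is $L$-smooth and $\mu$-strongly convex, $\|\mathbf x^*\|\le R$, and almost surely*

$$\mathbb E\big[\|\nabla f(\mathbf x^*)\|^2\mid b\big]\le d\sigma^2,\qquad \big\|\mathbb E[\nabla f(\mathbf x^*)\mid b]\big\|\le\zeta .$$

In each of $T$ rounds, $n$ new independent clients take part, so there are $N=nT$ in total. Taking $b$ to be an identity also covers a fixed pool sampled with replacement, provided that clients draw fresh data and keep no state. Unless stated otherwise, limits are taken as $N\to\infty$ with $n=o(T)$ and everything else fixed.

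### B. Weighted FEDAVG Pipeline

The pipeline is specified by a real weight function $w(c)$, stepsizes $\eta_t$ and scales $S_t$. It starts at $\mathbf x_1=\mathbf 0$, and round $t$ has four steps.

**(1) Download.** The clients receive $\mathbf x_t$ without error.

**(2) Local computation.** Client $i$ forms $\mathbf s_i=\nabla f_i(\mathbf x_t)/S_t$.

**(3) Upload.** Over orthogonal block-fading channels, the server observes $c_i$ and

$$\mathbf y_i=\sqrt{g_i}\,\mathbf s_i+\mathbf z_i,\qquad \mathbf z_i\sim\mathcal N(\mathbf 0,I_d).\tag{1}$$

**(4) Aggregation.** Summing over the clients of this round, the server sets

$$\mathbf x_{t+1}=\mathbf x_t-\frac{\eta_t}{n}\sum_i w(c_i)\frac{S_t\,\mathbf y_i}{\sqrt{g_i}}.\tag{2}$$

FEDAVG is the choice $w\equiv1$. Up to normalization within a round, the rule of [1] is $w\propto q$.

### C. General Protocols over Fading Channels

The converse applies to a much larger class. Clients are served one at a time over (1). Let $\mathcal H_i$ consist of any common randomness and $(c_j,\mathbf y_j)_{j\le i}$. The signal $\mathbf s_i$ may be any randomized function of $(f_i,\mathcal H_{i-1},c_i)$, subject to the power constraint

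$$\mathbb E\big[\|\mathbf s_i\|^2\mid b_i,c_i\big]\le d\quad\text{for every admissible population.}\tag{3}$$

This allows arbitrary coding, local computation and feedback. A client may even know its channel state, although it cannot move power between fades. Neither side observes $b_i$ directly unless $b_i$ is part of $c_i$.

The output $\hat{\mathbf x}$ is any function of $\mathcal H_N$, and the minimax error is

$$\mathcal E_N=\inf_{\text{protocols}}\ \sup_{\text{admissible populations}}\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2 .$$

## III. OPTIMAL AGGREGATION WITH DEPENDENT DATA AND CHANNELS

We first analyze (2) with arbitrary weights, then optimize the weights, and finally prove a matching converse. For functions $w(c)$ and $\lambda(b)$, write $\bar w=\mathbb E[w\mid b]$ and $\bar\lambda=\mathbb E[\lambda\mid c]$.

**Definition 2** *The noise gain and the imbalance of $w$ are*

$$v(w)=\mathbb E[w^2/q],\qquad \Delta(w)=\min_{a\in\mathbb R}\mathbb E|\bar w-a| .$$

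*For $\epsilon>0$, let*

$$V(\epsilon)=\inf_{\mathbb Ew=1}\Big\{v(w)+\frac{\Delta(w)^2}{\epsilon^2}\Big\},\qquad\text{and put}\quad \epsilon_N^2=\frac{d\sigma^2}{N\zeta^2}.\tag{4}$$

The function $V\ge1$ is nonincreasing, and $\epsilon^2V(\epsilon)$ is nondecreasing. Taking $w\propto\mathbf 1\{q>\tau\}$ with small $\tau$ shows that $\epsilon^2V(\epsilon)\to0$ as $\epsilon\to0$.

**Proposition 1** *Let $0<\delta\le1/4$. Suppose that $v=v(w)<\infty$ and $\Delta_1:=\mathbb E|\bar w-1|\le\delta\mu/L$. For suitable $\eta_t$ and $S_t$, the pipeline satisfies* (3), *and for every admissible population*

$$\mathbb E\|\mathbf x_{T+1}-\mathbf x^*\|^2\le\frac{1+\delta}{(1-2\delta)^2\mu^2}\Big(\frac{d\sigma^2v}{N}+\frac{\zeta^2\Delta_1^2}{\delta}\Big)+\frac{\alpha^2R^2}{T^2},\tag{5}$$

*where $\alpha=L^2\big(8+2v/(\delta n)\big)/\big(\delta(1-2\delta)\mu^2\big)$.*

The weights need not have mean one. When they do, $\Delta_1\le2\Delta(w)$. If $v=o(N)$, the last term of (5) is $o((1+v)/N)$.

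*Proof.* Put $\mu_0=(1-2\delta)\mu$ and $\eta_t=1/(\mu_0(t+\alpha))$. Define $r_1=R^2$,

$$r_{t+1}=(1-2\mu_0\eta_t)r_t+\frac{2\eta_t\zeta^2\Delta_1^2}{\delta\mu}+\eta_t^2\frac{(1+\delta)d\sigma^2v}{n},$$

and $S_t=\sigma+L\sqrt{r_t/d}$. With $\mathbf e_t=\mathbf x_t-\mathbf x^*$, we show by induction that $\mathbb E\|\mathbf e_t\|^2\le r_t$.

New clients are independent of $\mathbf x_t$, so Minkowski's inequality gives $\mathbb E[\|\nabla f_i(\mathbf x_t)\|^2\mid b_i,c_i]\le dS_t^2$. This proves (3). Since $1/q=1+1/g$, it also shows that each summand in (2) has second moment at most

$$dS_t^2v\le\big((1+\delta)d\sigma^2+2L^2r_t/\delta\big)v .$$

Given $\mathbf x_t$, the summands are independent with mean

$$\mathbf G=\nabla F(\mathbf x_t)+\mathbb E\big[(\bar w-1)\nabla f(\mathbf x^*)\big]+\mathbb E\big[(\bar w-1)(\nabla f(\mathbf x_t)-\nabla f(\mathbf x^*))\mid \mathbf x_t\big].$$

The last two terms have norms at most $\zeta\Delta_1$ and $\delta\mu\|\mathbf e_t\|$. Hence

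$$2\langle\mathbf G,\mathbf e_t\rangle\ge(2-3\delta)\mu\|\mathbf e_t\|^2-\frac{\zeta^2\Delta_1^2}{\delta\mu},\qquad\|\mathbf G\|^2\le8L^2\|\mathbf e_t\|^2+2\zeta^2\Delta_1^2 .$$

The choice of $\alpha$ ensures $\eta_tL^2(8+2v/(\delta n))\le\delta\mu$, and in particular $\eta_t\mu\le\delta/8$. Expanding the square in (2) now gives $\mathbb E\|\mathbf e_{t+1}\|^2\le r_{t+1}$.

For $k\ge2$ we have $(1-\frac2k)\frac1{k-1}+\frac1{k^2}\le\frac1k$ and $(1-\frac2k)\frac1{(k-1)^2}\le\frac1{k^2}$. A second induction, with $k=t+\alpha$, yields

$$r_t\le\frac{(1+\delta)d\sigma^2v}{n\mu_0^2(t+\alpha-1)}+\frac{\zeta^2\Delta_1^2}{\delta\mu\mu_0}+\frac{\alpha^2R^2}{(t+\alpha-1)^2},$$

which implies (5). ∎

For bounded $\lambda(b)$, let $Q(\lambda)=\mathbb E[q\bar\lambda^2]$ and $D(\lambda)=\|\lambda-1\|_\infty$.

**Proposition 2** *For every $\epsilon>0$,*

$$\frac1{V(\epsilon)}=\min_{\mathbb E\lambda=1}\big\{Q(\lambda)+\epsilon^2D(\lambda)^2\big\}.\tag{6}$$

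*If $\lambda^*$ attains this minimum, the infimum in* (4) *is attained by*

$$w^*(c)=V(\epsilon)\cdot\frac{g}{1+g}\cdot\mathbb E[\lambda^*(b)\mid c].\tag{7}$$

Thus the weight of [1] is multiplied by the posterior mean of a score assigned to the context. As the heterogeneity vanishes, $\epsilon\to\infty$ and $\lambda^*\to1$, which recovers that weight.

*Proof.* If $\mathbb Ew=\mathbb E\lambda=1$, then $1=\mathbb E[w\bar\lambda]-\mathbb E[(\bar w-a)(\lambda-1)]$ for every $a$. By Cauchy–Schwarz,

$$1\le\sqrt{vQ}+\Delta D\le\sqrt{v+\Delta^2/\epsilon^2}\,\sqrt{Q+\epsilon^2D^2}.\tag{8}$$

In (6) we may restrict to $D\le1/\epsilon$, which is a weakly compact set in $L^2$. The objective is convex and lower semicontinuous, so it has a minimizer $\lambda^*$. Its value $G$ is positive because $q>0$ and $\mathbb E\bar\lambda^*=1$.

Put $u=q\bar\lambda^*$ and $D_*=D(\lambda^*)$. Moving from $\lambda^*$ toward any feasible $\lambda$ and using the convexity of $D^2$ gives

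$$2\mathbb E[\bar u(\lambda^*-1)]+\epsilon^2D_*^2\le2\mathbb E[\bar u(\lambda-1)]+\epsilon^2D(\lambda)^2 .$$

Let $\phi$ be the sign of $\bar u$ minus its median, with a value in $[-1,1]$ on ties chosen so that $\mathbb E\phi=0$. Then $\mathbb E[\bar u\phi]=\Delta(u)$. For $\lambda=1-\Delta(u)\phi/\epsilon^2$, the right side is at most $-\Delta(u)^2/\epsilon^2$. The left side is at least $-2D_*\Delta(u)+\epsilon^2D_*^2$. It follows that

$$\Delta(u)=\epsilon^2D_*,\qquad\mathbb E[\bar u(\lambda^*-1)]=-\epsilon^2D_*^2 .$$

Therefore $Q(\lambda^*)=\mathbb E[\bar u\lambda^*]=\mathbb Eu-\epsilon^2D_*^2$, that is, $\mathbb Eu=G$. The weight $u/G$ is feasible in (4), with objective value $(Q(\lambda^*)+\epsilon^2D_*^2)/G^2=1/G$. By (8), no weight does better. ∎

After rescaling, (6) shows that every bounded $\lambda$ with $\mathbb E\lambda>0$ satisfies

$$V(\epsilon)\ge\frac{(\mathbb E\lambda)^2}{Q(\lambda)+4\epsilon^2\|\lambda\|_\infty^2}.\tag{9}$$

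The next result turns each $\lambda$ into a family of populations that is hard for every protocol.

**Proposition 3** *Let $0<\delta\le1/4$, $\Gamma_d=(1+d^{-1/2})(1+2d^{-1/2}+2d^{-1})\le10$ and $\rho=2\Gamma_dd/(N\delta^4)$. For all $d$ and $N$,*

$$\mathcal E_N\ge(1-3\delta)\,\frac{d\sigma^2}{\mu^2N}\left[\frac1{V\big(\sqrt{\Gamma_d\epsilon_N^2+\rho}\,\big)}+\rho\right]^{-1}.\tag{10}$$

The construction perturbs a Gaussian density by a sine. The perturbation is bounded and keeps its form when the context is averaged out. Its derivative is a conditional mean of an exactly Gaussian vector, so the rate–distortion bound applies without loss even in the deepest fades.

*Proof.* *Step 1: the populations.* Fix a bounded $\lambda$ with $\mathbb E\lambda=1$, and write $D=D(\lambda)$ and $Q=Q(\lambda)$. Set

$$M=\frac{1+D}{\delta},\qquad\frac1{r^2}=\frac{(1+D)^2}{\delta^4}+\frac{\sigma^2D^2}{\zeta^2},\qquad\sigma_0^2=\frac{\sigma^2}{1+\delta^4}.$$

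Let $\varphi$ be the $\mathcal N(\mathbf 0,I_d)$ density. For $\|\theta\|\le r$, let $\xi$ given $b$ have density

$$\varphi(\xi)\big(1+\lambda(b)\,t_\theta(\xi)\big),\qquad t_\theta(\xi)=\frac{\sin(M\langle\theta,\xi\rangle)}{M}.$$

This is a density because $t_\theta$ is odd and $|\lambda t_\theta|\le\delta$. Given $c$, the same formula holds with $\bar\lambda(c)$ in place of $\lambda(b)$.

Take $f(\mathbf x)=\frac\mu2\|\mathbf x\|^2-\sigma_0\langle\xi,\mathbf x\rangle$. Gaussian integration by parts gives $\mathbb E[\xi\mid b]=\lambda(b)\mathbf m$, where $\mathbf m=\theta e^{-M^2\|\theta\|^2/2}$. Hence $\mathbf x^*(\theta)=\sigma_0\mathbf m/\mu$, which has norm at most $R$, and $\nabla f(\mathbf x^*)=\sigma_0(\mathbf m-\xi)$. The conditional mean of this gradient has norm at most $\sigma Dr\le\zeta$. Since $\mathbb E[\|\xi\|^2\mid b]=d$, its conditional second moment is at most $\sigma_0^2(d+D^2r^2)\le d\sigma^2$. All these populations are therefore admissible.

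Finally, $Mr\le\delta$ gives

$$\operatorname{div}_\theta\mathbf x^*=\frac{\sigma_0}{\mu}e^{-M^2\|\theta\|^2/2}\big(d-M^2\|\theta\|^2\big)\ge\frac{\sigma_0d}{\mu}\Big(1-\frac{3\delta^2}2\Big).\tag{11}$$

*Step 2: the information in the transcript.* Fix a protocol, and let $\mathbb E_0$ denote expectation at $\theta=0$. The likelihood ratio of $\mathcal H_N$ against $\theta=0$ is $\prod_i\ell_i$, where

$$\ell_i=1+\bar\lambda(c_i)\,\mathbb E_0[t_\theta(\xi_i)\mid\mathcal H_i]\in[1-\delta,1+\delta].$$

Each factor is smooth in $\theta$. The scores $\nabla_\theta\ln\ell_i$ are martingale differences, so their second moments add.

Condition on $(\mathcal H_{i-1},c_i)$, and let $P_i=\mathbb E_0[\|\mathbf s_i\|^2\mid\mathcal H_{i-1},c_i]/d$. Under $\mathbb E_0$, multiply $\xi_i$ by a random sign that has conditional mean $\cos(M\langle\theta,\xi_i\rangle)$ and is otherwise independent. Call the result $\xi'$. Since the cosine is even, $\xi'\sim\mathcal N(\mathbf 0,I_d)$. Moreover,

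$$\nabla_\theta\ell_i=\bar\lambda(c_i)\,\mathbb E_0[\xi'\mid\mathcal H_i].$$

The capacity of (1) gives $I(\xi';\mathbf y_i)\le\frac d2\ln(1+g_iP_i)$. By the Gaussian rate–distortion bound, the mean squared error in estimating $\xi'$ is at least $d/(1+g_iP_i)$. Using $\ell_i\ge1-\delta$, we obtain

$$\mathbb E_\theta\big[\|\nabla_\theta\ln\ell_i\|^2\mid\mathcal H_{i-1},c_i\big]\le\frac{\bar\lambda(c_i)^2}{1-\delta}\cdot\frac{d\,g_iP_i}{1+g_iP_i}.$$

The density of $\xi_i$ is at least $(1-\delta)\varphi$, so (3) implies $\mathbb E_\theta[P_i\mid c_i]\le1/(1-\delta)$. By Jensen's inequality, the trace of the Fisher information of $\mathcal H_N$ satisfies

$$\mathcal I(\theta)\le NdQ/(1-\delta)^2.\tag{12}$$

*Step 3: averaging over $\theta$.* For a continuously differentiable prior density $\pi$ that vanishes on the boundary of the ball, the multivariate van Trees inequality [19] states that

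$$\mathbb E\|\hat{\mathbf x}-\mathbf x^*(\theta)\|^2\ge\frac{(\mathbb E\operatorname{div}_\theta\mathbf x^*)^2}{\mathbb E\,\mathcal I(\theta)+\mathbb E\|\nabla\ln\pi\|^2}.$$

Take $\pi\propto(1-\|\theta\|^2/r^2)^k$ with $k=1+\sqrt d$. Then $\|\theta\|^2/r^2$ has the $\mathrm{Beta}(d/2,k+1)$ law, and

$$\mathbb E\|\nabla\ln\pi\|^2=\frac{kd(d+2k)}{(k-1)r^2}=\frac{\Gamma_dd^2}{r^2}.$$

We have $\Gamma_dd/(Nr^2)\le(\Gamma_d\epsilon_N^2+\rho)D^2+\rho$ and $(1-\delta)^2(1-3\delta^2/2)^2/(1+\delta^4)\ge1-3\delta$. With (11) and (12), this gives

$$\mathcal E_N\ge(1-3\delta)\frac{d\sigma^2}{\mu^2N}\Big[Q+(\Gamma_d\epsilon_N^2+\rho)D^2+\rho\Big]^{-1}.$$

Optimizing over $\lambda$ by (6) proves (10). ∎

Together, the three propositions determine the minimax error.

**Theorem 1** *For every $\delta>0$ there is $C\ge1$, depending only on $\delta$ and $\max\{1,\zeta/\sigma\}$, such that for every law of $(b,c)$ and all sufficiently large $N$,*

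$$(1-\delta)\,V(C\epsilon_N)\le\frac{\mu^2N}{d\sigma^2}\,\mathcal E_N\le(1+\delta)\,V(\epsilon_N/C).\tag{13}$$

*The upper bound is attained by the pipeline* (2) *with weights of the form* (7).

Both values of $V$ in (13) are within a factor $C^2$ of $V(\epsilon_N)$. Hence $\mathcal E_N\asymp d\sigma^2V(\epsilon_N)/(\mu^2N)$ for every channel law. The ratio tends to one whenever $V$ is slowly varying at zero.

*Proof.* Let $\delta'$ be small in terms of $\delta$. For the lower bound, apply (10) with $\delta'$. Since $d/N=\epsilon_N^2\zeta^2/\sigma^2$, the argument $\epsilon'$ of $V$ is at most $C\epsilon_N$. Also, $\rho V(\epsilon')\le\epsilon'^2V(\epsilon')\to0$.

For the upper bound, take the weights (7) at $\epsilon=\sqrt{\delta'}\epsilon_N/2$. Because $\epsilon^2V(\epsilon)\to0$, we have $\Delta_1\to0$ and $v=o(N)$. Proposition 1 thus applies with $\delta'$, and its last term is negligible. The bracket in (5) is at most $d\sigma^2V(\epsilon)/N$. ∎

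*Remark 1.* The program (4) is also exact when the bias is not negligible. Let $L=\mu$, $d\to\infty$ and $d/N\to0$, with $\zeta$ chosen to keep $\epsilon_N=\epsilon$ fixed. Proposition 3 gives $\mathcal E_N\ge(1-o(1))d\sigma^2V(\epsilon)/(\mu^2N)$. For a matching bound, run a single round of (2) with all $N$ clients, weights (7), $\eta_1=1/\mu$ and $S_1=\sigma+\mu R/\sqrt d$. Its bias is at most $\zeta\Delta(w^*)/\mu$, and its variance is at most $dS_1^2v(w^*)/(\mu^2N)$.

*Remark 2.* Unlimited bandwidth at the same energy weakens (10) by at most a factor of two. Indeed, Step 2 then holds with $1-e^{-x}\le 2x/(1+x)$ in place of $x/(1+x)$, where $x=g_iP_i$.

**Corollary 1** *Let $V_0=\inf\{v(w):\bar w=1\text{ a.s.}\}\in[1,\infty]$. Then $\mu^2N\mathcal E_N/(d\sigma^2)\to V_0$.*

The $\mathcal O(1/N)$ rate is therefore achievable by some protocol exactly when some weight of finite noise gain treats all contexts equally on average. If $c$ includes $b$, conditional Cauchy–Schwarz gives $V_0=\mathbb E[1/\mathbb E[q\mid b]]$, attained by $w=q/\mathbb E[q\mid b]$.

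*Proof.* By (13), it suffices to show that $V(\epsilon)\uparrow V_0$ as $\epsilon\downarrow0$. Clearly $V\le V_0$. If $V$ is bounded, the optimal weights have a weakly convergent subsequence in the Hilbert space with squared norm $v$. Along this subsequence $\mathbb E|\bar w-1|\to0$. The limit therefore has $\bar w=1$ and noise gain at most $\lim V(\epsilon)$. ∎

## IV. EXACT RATES UNDER RAYLEIGH FADING

### A. Setup

Let the context be the path gain $b=\beta>0$, and let the server see only $c=g$. With one receive antenna, $g$ given $\beta$ is exponential with mean $\beta$. With $m$ antennas and maximum-ratio combining, $g$ is a sum of $m$ such variables, independent given $\beta$.

We assume that $A=\mathbb E[1/\beta]<\infty$ and that $\ln\beta$ has a log-concave density. This covers users placed uniformly in a disc or annulus with power-law path loss, lognormal shadowing, gamma shadowing of shape above one, and independent products of these. Define $\kappa(\epsilon)$ for $0<\epsilon<1$ by

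$$\mathbb E\,e^{-\kappa(\epsilon)\beta}=\epsilon,\qquad\text{and put}\quad\kappa_N=\kappa(N^{-1/2}).$$

### B. Results

For $w\propto q$, the mean weight $\bar w$ is strictly increasing in $\beta$. If a quadratic loss has its minimizer shifted according to whether $\beta$ exceeds its median, this rule retains a bias that does not decrease with $N$. With antenna diversity, the best rule is plain FEDAVG.

**Corollary 2** *With $m\ge2$ antennas, $\mu^2N\mathcal E_N/(d\sigma^2)\to1+A/(m-1)$, and $w\equiv1$ attains this limit.*

*Proof.* If $\bar w=1$, the Laplace transform of $(w(g)-1)g^{m-1}$ vanishes on an interval, so $w=1$ almost everywhere. Thus $V_0=\mathbb E[1/q]=1+A/(m-1)$. Apply Corollary 1, and Proposition 1 with $\delta\to0$ slowly. ∎

With one antenna, this unique unbiased weight has infinite noise gain. The following theorem gives the resulting loss.

**Theorem 2** *With one antenna,*

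$$\mathcal E_N=(1+o(1))\,\frac{d\sigma^2}{\mu^2}\cdot\frac{A\ln\kappa_N}{N}.\tag{14}$$

*The pipeline* (2) *attains this error with*

$$w(g)=1-J_0\big(2\sqrt{\kappa_Ng}\big),\tag{15}$$

*where $J_0$ is the Bessel function of the first kind of order zero.*

Since $\mathbb Ee^{-\kappa\beta}\ge\frac12e^{-\kappa\operatorname{med}(\beta)}$, we always have $\ln\kappa_N\ge\ln\ln N-\mathcal O(1)$. The standard cases are as follows.

- If $\beta$ is bounded away from zero, then $\ln\kappa_N\sim\ln\ln N$.
- If $\ln\beta$ is normal with variance $s^2$, then $\ln\mathbb Ee^{-\kappa\beta}\sim-(\ln\kappa)^2/(2s^2)$, so $\ln\kappa_N\sim s\sqrt{\ln N}$.
- If $\beta$ is gamma with shape $a>1$, then $\ln\kappa_N\sim(\ln N)/(2a)$.

The weights (15) are nonnegative and vanish linearly in a deep fade, but they are not monotone in the SNR. Their oscillation gives back, on average, almost exactly the weight that a client loses in deep fades. In the first case, the proof also works with $\ln N\cdot\ln\ln N$ in place of $\kappa_N$, so the weights need no channel statistics.

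*Proof.* Write $p=1/\beta$, and let $\chi$ be the log-concave density of $\ln p$. The density of $g$ is

$$P(g)=\int_0^\infty\chi(\ln p)\,e^{-pg}\,dp ,$$

which is decreasing, with $P(0+)=A$.

*Step 1: achievability.* We have $J_0(2\sqrt x)=\sum_j(-x)^j/(j!)^2$ and $\mathbb E[g^j\mid\beta]=j!\,\beta^j$. Therefore (15) satisfies

$$\bar w=1-e^{-\kappa_N\beta},\qquad\Delta_1=N^{-1/2}.$$

The standard bounds $0\le1-J_0(2\sqrt x)\le\min\{2,x\}$ and $|J_0(2\sqrt x)|\le x^{-1/4}$ [20] give

$$v(w)\le8+A\int_0^{\kappa_N}\frac{(1-J_0(2\sqrt x))^2}{x}\,dx\le A\ln\kappa_N+\mathcal O(1).$$

Also $\kappa_N\le A\sqrt N$, because $e^{-x}\le1/x$, so $v=o(N)$. Proposition 1, with $\delta\to0$ slowly, gives the upper bound in (14).

*Step 2: reduction of the converse.* The function $\exp(-e^{x-y})\chi(y)$ is log-concave in $(x,y)$. By Prékopa's theorem [21], so is its integral over $y$. Hence $-\ln\mathbb Ee^{-\kappa\beta}$ is convex and increasing in $\ln\kappa$, and $\ln\kappa(\epsilon)$ is concave and increasing in $\ln(1/\epsilon)$. For fixed $C>0$ and $\gamma\in(0,1)$, it follows that

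$$\ln\kappa(C\epsilon)=\ln\kappa(\epsilon)+\mathcal O(1),\qquad\ln\kappa(\epsilon^{1-\gamma})\ge(1-\gamma)\ln\kappa(\epsilon)-\mathcal O(1).$$

By Theorem 1, it now suffices to show, for each fixed $\gamma$, that

$$V(\epsilon)\ge(1-o(1))\,A\ln\kappa',\qquad\kappa'=\kappa(\epsilon^{1-\gamma}),\quad\epsilon\to0.\tag{16}$$

*Step 3: a range of path gains with enough mass.* Fix $z_0>0$ and $\omega\in(0,1]$ such that $\ln z_0$ and $\ln((1+\omega)z_0)$ are interior to the support of $\chi$. Let $p_*=\kappa'/\ln(1/\epsilon)$. We claim that for small $\epsilon$ there is

$$p_1\ge\max\{p_*,(1+\omega)z_0\}\quad\text{with}\quad\chi(\ln p_1)\ge\epsilon^{1-\gamma/2}.$$

If $p_*\le(1+\omega)z_0$, take $p_1=(1+\omega)z_0$. Otherwise, note that

$$\epsilon^{1-\gamma}=\mathbb Ee^{-\kappa'/p}\le\epsilon+\Pr(p\ge p_*),\qquad\Pr(p>1/\epsilon)\le A\epsilon .$$

So $[p_*,1/\epsilon]$ has probability at least $\epsilon^{1-\gamma}/2$ and logarithmic length at most $\ln(1/(z_0\epsilon))$. It therefore contains a suitable $p_1$.

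By log-concavity, $\chi(\ln p)\ge\epsilon^{1-\gamma/2}$ on all of $[z_0,p_1]$. Set

$$z=\frac{p_1}{1+\omega},\qquad C_0=2e^{2/\omega},\qquad k=\Big\lfloor\frac{\gamma\ln(1/\epsilon)}{2\ln C_0}\Big\rfloor,\qquad\Lambda=\ln(zk).$$

Then $z\ge z_0$ and $\Lambda\ge\ln\kappa'-\mathcal O(1)\to\infty$.

*Step 4: the test function.* The Laguerre polynomials $L_k(x)=\sum_j\binom kj(-x)^j/j!$ are orthonormal for $e^{-x}dx$ on $(0,\infty)$, and $L_k$ has Laplace transform $(r-1)^k/r^{k+1}$ [20]. Let $H_k=\sum_{j\le k}1/j$. Integrating the transform of $1-L_k$ from $r\ge1$ to infinity gives

$$\int_0^\infty e^{-rx}\frac{1-L_k(x)}x\,dx=\int_{1-1/r}^1\frac{1-t^k}{1-t}\,dt\ge H_k-\ln r,\tag{17}$$

with equality at $r=1$. The polynomial $(1-L_k)/x$ has degree $k-1$ and is orthogonal to $L_k$. Thus

$$\int_0^\infty e^{-x}\frac{(1-L_k)^2}{x}\,dx=H_k,\qquad\int_0^\infty e^{-x}(1-L_k)^2\,dx=2.\tag{18}$$

Let $\psi$ be the density of $z$ plus a sum of $k$ independent uniform variables on $[0,\omega z/k]$. It is supported on $[z,p_1]$, and its Laplace transform satisfies $0<\Psi(g)\le e^{-zg}$. For $1\le j\le k$, the weak derivative $\psi^{(j-1)}$ is bounded by $(2k/(\omega z))^j$ and has transform $g^{j-1}\Psi(g)$. Define

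$$\nu=\sum_{j=1}^k(-1)^{j+1}\binom kj\frac{z^j}{j!}\,\psi^{(j-1)},\qquad\lambda(p)=\frac{\mathbf 1\{z_0\le p<z\}+\nu(p)}{\chi(\ln p)},$$

with $\lambda=0$ outside $[z_0,p_1]$. Since $\|\nu\|_\infty\le2^ke^{2k/\omega}=C_0^k\le\epsilon^{-\gamma/2}$, we have $\|\lambda\|_\infty\le1/\epsilon$. Bayes' rule gives $\bar\lambda(g)P(g)=u(g):=u_1(g)+u_2(g)$, where

$$u_1(g)=\frac{e^{-z_0g}-e^{-zg}}g,\qquad u_2(g)=\Psi(g)\,\frac{1-L_k(zg)}g .$$

*Step 5: evaluation.* We have $\int u_1=\ln(z/z_0)$. Averaging (17) over $r=p/z\in[1,2]$, with $p$ drawn from $\psi$, gives $\int u_2\ge H_k-\ln2$. Therefore

$$\mathbb E\lambda=\int_0^\infty u\,dg\ge\Lambda-\mathcal O(1).\tag{19}$$

Since $0\le gu_1\le1$, we have $\int gu_1^2\le\ln(z/z_0)$. By (18), $\int gu_2^2\le H_k$. Since $u_1\le z$, (18) also gives $\int g|u_1u_2|\le\int e^{-x}|1-L_k|\,dx\le\sqrt2$. Hence

$$\int_0^\infty gu^2\,dg\le\Lambda+\mathcal O(1).$$

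Next, $P(g)\ge c_0e^{-z_0g}$ with $c_0=\mathbb E[p\,\mathbf 1\{p\le z_0\}]>0$. For any fixed $\tau>0$, (18) gives

$$\int_\tau^\infty\frac{gu^2}{P}\,dg\le\frac2{c_0\tau}\int_0^\infty\Big(e^{-z_0g}+e^{-zg}\big(1-L_k(zg)\big)^2\Big)dg\le\frac6{c_0\tau z_0}.$$

Using $q\le g$ and splitting the integral at $\tau$, we conclude that

$$Q(\lambda)\le\int_0^\infty\frac{gu^2}P\,dg\le\frac{\Lambda+\mathcal O(1)}{P(\tau)}+\frac6{c_0\tau z_0}.\tag{20}$$

Substituting (19), (20) and $\|\lambda\|_\infty\le1/\epsilon$ into (9) yields $V(\epsilon)\ge(1-o(1))P(\tau)\Lambda$. Letting $\tau\downarrow0$ proves (16). ∎

Theorem 2 uses the fact that, given the path gain, the fade is independent of the data. For immobile devices even this may fail, and the loss is then larger. The resulting rates parallel those under weak overlap [17].

**Corollary 3** *Let $b=c=g$. If $g$ has a bounded density that tends to $A>0$ at zero, then*

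$$\mathcal E_N=(1+o(1))\frac{d\sigma^2A\ln N}{2\mu^2N}.$$

*If $\Pr(g\le x)\asymp x^a$ near zero with $0<a<1$, then $\mathcal E_N\asymp N^{-2a/(1+a)}$.*

For a real Gaussian channel coefficient, $a=1/2$ and the rate is $N^{-2/3}$.

*Proof.* For the upper bounds, use $w=\min\{1,g/\tau\}$ in Proposition 1, noting that $\Delta_1\le\Pr(g\le\tau)$. For the lower bounds, use (9) and Theorem 1.

In the first case take $\tau=N^{-1/2}$, so that $v\sim A\ln(1/\tau)$. The function $\lambda=\mathbf 1\{\tau<g\le1\}/g$ has $Q(\lambda)\le\mathbb E\lambda\sim A\ln(1/\tau)$ and $\|\lambda\|_\infty\le\sqrt N$.

In the second case take $\tau=N^{-1/(1+a)}$, so that $v=\mathcal O(\tau^{a-1})$. The function $\lambda=\mathbf 1\{g\le\tau\}$ has $\mathbb E\lambda\asymp\tau^a$ and $Q(\lambda)=\mathcal O(\tau^{1+a})$. ∎

## V. CONCLUSION

When data and channels are dependent, one convex program over aggregation weights governs the minimax error of strongly convex FL, and no code improves on its order. With an unknown path gain and single-antenna Rayleigh fading, no protocol attains $\mathcal O(1/N)$, and Bessel weights attain the minimax error with the exact constant. The loss is only a factor of order $\ln\ln N$ in a bounded cell and grows with shadowing. A second antenna or knowledge of the path gain removes it. These results assume orthogonal uploads and clients that keep no state. Clients that code across repeated visits are not covered.
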